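\documentclass[prl,twocolumn,aps,amsmath,notitlepage]{revtex4-2}
\usepackage{amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\mbb}{\mathbb}
\newcommand{\n}{\mathbf{n}}

\begin{document}

\title{The Regularized Zero-Error Entanglement Cost is Maximally Non-Additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of ebits per copy needed to prepare a bipartite state exactly by local operations and classical communication is the regularized maximal extension of the logarithm of the Schmidt rank. We show that this rate is not additive, and that the violation comes arbitrarily close to the largest one possible. Every full-rank state has an entangled qubit--qudit partner such that preparing the two together, in any proportion, costs the maximum instead of the sum of the separate costs, up to an arbitrarily small correction. We deduce that, up to arbitrarily small corrections, monotonicity, sub-additivity and weak additivity are the only constraints on the joint costs of finitely many states. We also deduce that there is no largest normalized additive entanglement measure. Finally, the regularized maximal extension of the R\'enyi entanglement entropy is shown to be non-additive for every order $\alpha\in[0,1)$, even on maximally correlated states.
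\end{abstract}

\maketitle

\noindent{\it Introduction.}
Many physical quantities are additive: the free energy of two independent systems is the sum of their free energies, and the same is true of entropy. Operational quantities in information theory often lack this property when only one copy of a system is available. The usual remedy is regularization, which replaces the quantity by its rate on many copies. A rate is automatically additive on copies of the same object. Whether it is additive on different objects is a separate matter, and it decides whether a resource has a price of its own.

Gour and Tomamichel~\cite{GT} gave a general way to produce such rates. They showed that a resource measure defined on a subdomain has a minimal and a maximal extension to the full domain, and that the regularizations of these two extensions are monotone and weakly additive. For the R\'enyi divergences, extended from classical to quantum states, the regularized extensions turn out to be fully additive~\cite{GT,Matsumoto}; the last case was settled recently by Rubboli~\cite{Rubboli}. Moreover, among all normalized additive divergences there is a largest one, the max relative entropy~\cite{GT}. The same framework extends entanglement measures from pure to mixed states, so two questions present themselves: (1) Are the regularized maximal extensions additive in entanglement theory too, and if not, what constrains them? (2) Is there a largest additive entanglement measure?

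The central case is the extension of the Schmidt rank, which is the Schmidt number of Terhal and Horodecki~\cite{TH,GT}. Its regularized logarithm is the zero-error entanglement cost under local operations and classical communication (LOCC); see~\cite{BD,AllAbout} for this and other notions of cost. The Schmidt number itself is not multiplicative~\cite{TH}, and Yue and Chitambar~\cite{YC} showed that it can stay equal to two on any prescribed number of copies. That effect concerns copies of one state and is removed by regularization. The counterexamples for the minimum output rank and the entanglement of formation~\cite{CHLMW,Hastings} also concern unregularized quantities. The regularized cost has recently been computed for flower states~\cite{SL} and for two qubits~\cite{Steering}, and correlated catalysts can lower it~\cite{Ganardi}. To our knowledge, its additivity on tensor products has remained open. Non-additivity after regularization is known for a different kind of zero-error rate, namely channel capacities~\cite{Haemers,CCH}.

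In this paper we show that the zero-error cost is not additive. The joint cost of two states always lies between the maximum and the sum of their costs, and we prove that every full-rank state has partners for which it is arbitrarily close to the maximum. We then characterize, up to arbitrarily small corrections, all the ways in which the cost of a tensor product can depend on the number of copies of each factor. This also gives a negative answer to the second question. Lastly, we prove non-additivity for all R\'enyi orders below one. The proofs are given in the supplemental material (SM).

\noindent{\it Notations.}
All systems are finite dimensional, logarithms are to base two, $\mbb{N}$ contains $0$, and $[n]\eqdef\{1,\dots,n\}$. Tensor products of bipartite states are taken with respect to the cut between Alice and Bob. The Schmidt number $N(X)$ of a bipartite operator $X\geq0$ is the least $k$ such that $X=\sum_i|\phi_i\ra\la\phi_i|$ with all $\phi_i$ of Schmidt rank at most $k$. It does not increase under LOCC, and it satisfies
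\begin{equation}\label{rules}
\begin{aligned}
N(X+Y)&\leq\max\{N(X),N(Y)\}\;,\\
N(X\otimes Y)&\leq N(X)N(Y)\;.
\end{aligned}
\end{equation}
An entanglement measure is a non-negative function on bipartite states that does not increase under LOCC. It is additive if $E(\rho\otimes\sigma)=E(\rho)+E(\sigma)$ for all $\rho,\sigma$, and normalized if it equals one on the ebit $\Phi$.

\noindent{\it Regularized maximal extensions.}
For a pure state $\psi$ and $\alpha\in[0,1]$, let $E_\alpha(\psi)$ be the R\'enyi entropy of order $\alpha$ of its reduced state. In particular, $E_0$ is the logarithm of the Schmidt rank.

\begin{definition}[\cite{GT}]
The maximal extension of $E_\alpha$ and its regularization are
\begin{align}
\overline{E}_\alpha(\rho)&\eqdef\inf\big\{E_\alpha(\psi):\psi\xrightarrow{\rm LOCC}\rho\big\}\;,\\
C_\alpha(\rho)&\eqdef\lim_{n\to\infty}\frac1n\overline{E}_\alpha(\rho^{\otimes n})\;,
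\end{align}
where the infimum is over pure states of any dimension.
\end{definition}

By the results of~\cite{GT}, $C_\alpha$ is an entanglement measure that reduces to $E_\alpha$ on pure states. It is sub-additive, and it is weakly additive, meaning that $C_\alpha(\rho^{\otimes n})=nC_\alpha(\rho)$. It is also non-increasing in $\alpha$. Since $\overline{E}_0=\log N$, the quantity
\begin{equation}
C_0(\rho)=\lim_{n\to\infty}\frac1n\log N(\rho^{\otimes n})
\end{equation}
is the zero-error entanglement cost. The properties just listed give
\begin{equation}\label{range}
\max\{C_0(\sigma),C_0(\rho)\}\leq C_0(\sigma\otimes\rho)\leq C_0(\sigma)+C_0(\rho).
\end{equation}
Our main result says that the left end of this range can be approached, whatever full-rank state $\rho$ is given.

\begin{theorem}\label{main}
Let $\rho$ be a full-rank bipartite state, $0<c<\frac12$, and $\delta>0$. There exist $q\in\mbb{N}$ and a non-empty open set of full-rank states $\tau$ on $\mbb{C}^2\otimes\mbb{C}^q$ such that, for all $a,b\in\mbb{N}$,
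\begin{equation}\label{maineq}
\Big|C_0\big(\tau^{\otimes a}\otimes\rho^{\otimes b}\big)-\max\big\{ac,\;bC_0(\rho)\big\}\Big|\leq\delta a\;.
\end{equation}
\end{theorem}

The case $b=0$ shows that $\tau$ costs $c$ ebits, up to $\delta$. Hence the ebits spent on preparing copies of $\tau$ can be used a second time, almost in full, to prepare copies of $\rho$. Some assumption on $\rho$ is necessary, because a pure state always adds its full cost (see Lemma~\ref{envelope} in the SM).

\noindent{\it The construction.}
The states $\tau$ are slightly noisy versions of the following explicit states.

\begin{definition}\label{carrier}
Let $s\geq1$ be an integer, $q\eqdef2^s$, and $0<c<\frac12$. Let $u$ be the $s$-fold tensor power of the Hadamard gate, so that $u=u^\dag$, $u^2=I$, $\tr[u]=0$, and all entries of $u$ are $\pm q^{-1/2}$. Fix pairwise non-parallel unit vectors $a_1,\dots,a_q\in\mbb{C}^2$, and let $J$ be the isometry $J|x\ra\eqdef|a_x\ra^A|x\ra^B$. The \emph{carrier state} is
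\begin{equation}
\sigma_{s,c}\eqdef\frac1qJ(I+\eps u)J^\dag\;,\qquad\eps\eqdef q^{c-\frac12}\;.
\end{equation}
\end{definition}

For large $s$ the carrier is a small perturbation of the separable state $\sigma_0\eqdef JJ^\dag/q$. Nevertheless,
\begin{equation}\label{carriercost}
C_0(\sigma_{s,c})\geq c\qquad\forall\;s\geq1\;.
\end{equation}
The reason is that a $k$-dimensional subspace of $n$ qubits contains at most $k^s$ of the vectors $a_{x_1}\otimes\cdots\otimes a_{x_n}$ (Lemma~\ref{count} in the SM). A unit vector $J^{\otimes n}v$ of Schmidt rank $k$ therefore has at most $k^s$ non-zero coefficients $v_x$, so that $|\la v|u^{\otimes n}|v\ra|\leq k^sq^{-n/2}$. In any decomposition of $\sigma_{s,c}^{\otimes n}$ this expectation value averages to $\eps^n$, which forces $k\geq2^{cn}$.

The cost of the carrier is thus caused by a small term whose sign can be reversed. Write $\sigma_\pm\eqdef J(I\pm u)J^\dag/q$, and write $\rho=\rho_+-\rho_-$ with $\rho_\pm\geq0$ separable, as in the definition of the robustness of entanglement~\cite{VT}. Then
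\begin{equation}\label{three}
\begin{aligned}
\sigma_{s,c}\otimes\rho={}&\eps\,\sigma_+\otimes\rho_++\eps\,\sigma_-\otimes\rho_-\\
&+\sigma_0\otimes(\rho-\eps\rho_+-\eps\rho_-)\;.
\end{aligned}
\end{equation}
If $\rho$ has full rank and $\eps$ is small, all three terms are positive, and each has one separable factor. The proof of Theorem~\ref{main} uses a many-copy version of this identity.

\begin{example}
Let $\rho_F\eqdef F\Phi+\frac{1-F}{3}(I-\Phi)$ be the two-qubit isotropic state, which is separable for $F\leq\frac12$. Take $\rho=\rho_{7/8}$, $\rho_+=\frac74\rho_{1/2}$, and $\rho_-=\frac34\rho_0$, so that $\rho_++\rho_-\leq13\rho$. Take $\sigma=\sigma_{16,1/4}$, for which $\eps=\frac1{16}$. Then~\eqref{three} gives $N(\sigma\otimes\rho)\leq2$. The fidelity bound of~\cite{TH} gives $N(\rho^{\otimes n})\geq(7/4)^n$. Together with~\eqref{carriercost},
\begin{equation}
C_0(\sigma\otimes\rho)\leq1<\tfrac14+\log\tfrac74\leq C_0(\sigma)+C_0(\rho)\;.
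\end{equation}
In contrast, the entanglement of formation of an isotropic state is additive with every other state~\cite{Fang} (see also~\cite{Dong}), and hence so is its vanishing-error cost.
\end{example}

\noindent{\it The possible joint costs.}
Since the partner in Theorem~\ref{main} again has full rank, the theorem can be iterated. Any number of states can then be prepared for almost the price of one.

\begin{corollary}\label{many}
For every $M\geq1$, $0<c<\frac12$, and $\eta>0$, there are full-rank qubit--qudit states $\tau_1,\dots,\tau_M$ with $C_0(\tau_j)\geq c-\eta$ for all $j$ and
\begin{equation}
C_0(\tau_1\otimes\cdots\otimes\tau_M)\leq c+\eta\;.
\end{equation}
\end{corollary}

Call a function $f:\mbb{N}^m\to\mbb{R}_+$ \emph{admissible} if, for all $\n,\n'\in\mbb{N}^m$ and $k\in\mbb{N}$,
\begin{enumerate}
\item $f(\n)\leq f(\n+\n')$,
\item $f(\n+\n')\leq f(\n)+f(\n')$,
\item $f(k\n)=kf(\n)$.
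\end{enumerate}
For any states $\rho_1,\dots,\rho_m$, the function $\n\mapsto C_0(\bigotimes_i\rho_i^{\otimes n_i})$ is admissible, since $C_0$ is monotone, sub-additive, and weakly additive. The converse holds to any desired precision.

\begin{theorem}\label{universal}
For every admissible $f:\mbb{N}^m\to\mbb{R}_+$ and every $\delta>0$, there are full-rank bipartite states $\rho_1,\dots,\rho_m$ such that, for all $\n\in\mbb{N}^m$,
\begin{equation}
\Big|C_0\big(\rho_1^{\otimes n_1}\otimes\cdots\otimes\rho_m^{\otimes n_m}\big)-f(\n)\Big|\leq\delta\sum_{i=1}^mn_i\;.
\end{equation}
\end{theorem}

Consequently, every dimension-independent linear inequality among the zero-error costs of tensor products follows from the three properties that the general framework guarantees.

\noindent{\it Applications to additive entanglement measures.}
Monotonicity, additivity, and normalization are the axioms for a relative entropy in~\cite{GT}, and the max relative entropy is the largest function that obeys them. In entanglement theory, the measures obeying the same three axioms have $C_0$ as their pointwise maximum (Lemma~\ref{envelope} in the SM). However, no finite collection of them approximates this maximum, even up to a constant factor.

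\begin{corollary}\label{nolargest}
Let $E^{(1)},\dots,E^{(\ell)}$ be normalized additive entanglement measures and $\eta>0$. There are a full-rank qubit--qudit state $\tau$ and another normalized additive entanglement measure $E$ such that
\begin{equation}
\max_iE^{(i)}(\tau)\leq\eta\quad\text{and}\quad E(\tau)=C_0(\tau)\geq\tfrac14\;.
\end{equation}
In particular, there is no largest normalized additive entanglement measure.
\end{corollary}

\noindent{\it Other R\'enyi orders.}
A state is maximally correlated if it has the form $\sum_{x,y}\mu_{xy}|xx\ra\la yy|$. At $\alpha=1$ the extension $C_1$ is the vanishing-error entanglement cost (see the SM), which is additive on such states~\cite{VDC,WY}. This fails at every smaller order.

\begin{theorem}\label{renyi}
Let $\alpha\in[0,1)$ and $\delta>0$. For all sufficiently large $d$, there are a maximally correlated state $\nu$ on $\mbb{C}^d\otimes\mbb{C}^d$ and a maximally correlated state $\mu$ such that
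\begin{align}
C_\alpha(\nu)&\geq(1-\delta)\log d\;,\label{r1}\\
C_\alpha(\mu\otimes\nu)&\leq C_\alpha(\mu)+\big(\tfrac12+\delta\big)\log d\;.\label{r2}
\end{align}
\end{theorem}

By Lemma~\ref{envelope} in the SM, it follows that for $\alpha\in[0,1)$ the entropy $E_\alpha$ has no largest additive extension to mixed states. The Schmidt number of a maximally correlated state equals the coherence number of the matrix $(\mu_{xy})$~\cite{YC}. The case $\alpha=0$ therefore also shows that the regularized zero-error coherence cost under incoherent operations~\cite{Zhao,YC} is not additive.

\noindent{\it Conclusions.}
We have shown that regularizing a maximal extension, which yields additive quantities for the R\'enyi divergences, does not do so for the R\'enyi entanglement entropies of order below one. For the zero-error cost the failure is as large as possible, in the sense of Theorems~\ref{main} and~\ref{universal}, and it occurs on open sets of states. A full-rank state therefore has no fixed zero-error price: in the presence of a suitable partner, its additional cost is arbitrarily small.

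Our examples need a large dimension on Bob's side, which grows as the precision improves, and we do not know the smallest dimensions in which additivity fails. We also leave open whether the lower bound in~\eqref{range} can be attained exactly by two entangled states, and whether Theorem~\ref{universal} holds for $C_\alpha$ with $0<\alpha<1$. Our method says nothing about the additivity of the vanishing-error cost, since that cost is at most $\eps$ for the carrier state.

\newpage
\onecolumngrid

\begin{center}\large\bfseries
Supplemental Material\\ The Regularized Zero-Error Entanglement Cost is Maximally Non-Additive
\end{center}

\section{The cost of the carrier state}

We use the notation of Definition~\ref{carrier}. For $x\in[q]^n$ let $a_x\eqdef a_{x_1}\otimes\cdots\otimes a_{x_n}$, and let
\begin{equation}
\beta\eqdef\max_{y\neq y'\in[q]}\big(1-|\la a_y|a_{y'}\ra|^2\big)^{-1/2}\;.
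\end{equation}
For $y\neq y'$ there is then a vector $b\in\mbb{C}^2$ with $\la b|a_y\ra=1$, $\la b|a_{y'}\ra=0$, and $\|b\|\leq\beta$.

The lower bound combines the familiar support uncertainty principle for a flat unitary~\cite{DS} with the following counting lemma. For exact containment, the lemma is a bound of the kind known for generalized Hamming weights of Cartesian codes~\cite{Beelen}. We need a version that tolerates small errors.

\begin{lemma}\label{count}
Let $n\geq1$ and $U\subseteq[q]^n$. Let $L\subseteq(\mbb{C}^2)^{\otimes n}$ be a subspace that contains, for each $x\in U$, a vector $z_x$ with $\|z_x-a_x\|\leq(4\beta)^{-n}$. Then $|U|\leq(\dim L)^s$.
\end{lemma}

\begin{proof}
Call a set of words \emph{binary} if, within the set, every prefix is followed by at most two different letters. We first show that every $U\subseteq[q]^n$ has a binary subset $U'$ with $|U'|\geq|U|^{1/s}$. This is trivial for words of length zero. For the induction step, split $U$ into $q$ classes according to the first letter, and let $r_1^s\geq r_2^s$ be the two largest class sizes. By induction, applied to the remaining letters, these two classes have binary subsets of sizes at least $r_1$ and $r_2$. Their union is binary. By the binomial theorem and $q=2^s$,
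\begin{equation}
(r_1+r_2)^s\geq r_1^s+(2^s-1)r_2^s\geq|U|\;,
\end{equation}
which proves the claim.

For $x\in U'$ define $b_x\eqdef b_{x,1}\otimes\cdots\otimes b_{x,n}$ as follows. If the prefix $x_1\cdots x_{t-1}$ is followed in $U'$ by a second letter $y\neq x_t$, choose $b_{x,t}$ of norm at most $\beta$ with $\la b_{x,t}|a_{x_t}\ra=1$ and $\la b_{x,t}|a_y\ra=0$. Otherwise, set $b_{x,t}=a_{x_t}$. Considering the first position at which two words differ gives $\la b_x|a_{x'}\ra=\delta_{xx'}$ for all $x,x'\in U'$.

Since $\|b_x\|\leq\beta^n$, the matrix $(\la b_x|z_{x'}\ra)_{x,x'\in U'}$ differs from the identity by at most $4^{-n}$ in each entry. It has at most $2^n$ rows, so it is strictly diagonally dominant and hence invertible. The vectors $\{z_x\}_{x\in U'}$ are therefore linearly independent, and $\dim L\geq|U'|\geq|U|^{1/s}$.
\end{proof}

We now prove a lower bound that is stable under perturbations of the carrier. The proof uses a low-degree polynomial filter, a device borrowed from the study of area laws~\cite{ALV}.

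\begin{lemma}\label{lower}
For every $s\geq1$, $0<c<\frac12$, and $\delta>0$, all states $\tau$ on $\mbb{C}^2\otimes\mbb{C}^q$ in some neighborhood of $\sigma_{s,c}$ satisfy $C_0(\tau)\geq c-\delta$. In particular,~\eqref{carriercost} holds.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,\frac12)$ such that $\gamma\eqdef h_2(\eta)+\eta\log3<\delta$, where $h_2$ is the binary entropy. Define $K>1$ and $Q$ by
\begin{equation}
K^\eta\eqdef8\beta\sqrt q\;,\qquad Q\eqdef JJ^\dag+K^2(I-JJ^\dag)\;.
\end{equation}
For $x\in[q]^n$ let $W_x\eqdef\sum_{t=1}^n\big(I-|a_{x_t}\ra\la a_{x_t}|\big)_t$, where the $t$-th term acts on Alice's $t$-th qubit. The spectrum of $W_x$ is $\{0,\dots,n\}$, its kernel is spanned by $a_x$, and $Q^{\otimes n}=\sum_xK^{2W_x}\otimes|x\ra\la x|$.

Let $|\psi\ra=\sum_{x\in[q]^n}|\psi_x\ra|x\ra$ have Schmidt rank at most $k$, where $k\geq1$. The span $L_0$ of the vectors $\psi_x$ then has dimension at most $k$. Put
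\begin{equation}
v_x\eqdef\la a_x|\psi_x\ra\;,\qquad g_x\eqdef\big\|K^{W_x}\psi_x\big\|\;,\qquad U\eqdef\big\{x:\;|v_x|>q^{-n/2}g_x\big\}\;.
\end{equation}
Thus $v=(J^\dag)^{\otimes n}\psi$, $|v_x|\leq g_x$, and $\sum_xg_x^2=\la\psi|Q^{\otimes n}|\psi\ra$.

To bound $|U|$, let $\ell\eqdef\lfloor\eta n\rfloor$ and $P(w)\eqdef\prod_{j=1}^\ell(1-w/j)$. On integers, $P(0)=1$, $P(w)=0$ for $1\leq w\leq\ell$, and $|P(w)|=\binom{w-1}{\ell}\leq2^n$ for $\ell<w\leq n$. Hence, for $x\in U$, the vector $z_x\eqdef P(W_x)\psi_x/v_x$ satisfies
\begin{equation}
\|z_x-a_x\|\leq\frac{2^nK^{-\eta n}g_x}{|v_x|}\leq\big(2\sqrt q\,K^{-\eta}\big)^n=(4\beta)^{-n}\;.
\end{equation}
Each $P(W_x)$ is a linear combination of Pauli strings of weight at most $\ell$, and there are $\sum_{j\leq\ell}\binom nj3^j\leq2^{\gamma n}$ such strings. All the $z_x$ therefore lie in the span of the images of $L_0$ under these strings, which has dimension at most $k2^{\gamma n}$. Lemma~\ref{count} gives $|U|\leq(k2^{\gamma n})^s$.

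By the Cauchy--Schwarz inequality,
\begin{equation}
\|v\|_1^2\leq\Big(\sum_{x\in U}g_x+q^{-n/2}\sum_{x\notin U}g_x\Big)^2\leq(|U|+1)\sum_xg_x^2\;.
\end{equation}
All entries of $u^{\otimes n}$ have modulus $q^{-n/2}$, so
\begin{equation}\label{witness}
\big|\la\psi|(JuJ^\dag)^{\otimes n}|\psi\ra\big|=\big|\la v|u^{\otimes n}|v\ra\big|\leq q^{-n/2}\|v\|_1^2\leq2q^{-n/2}\big(k2^{\gamma n}\big)^s\la\psi|Q^{\otimes n}|\psi\ra\;.
\end{equation}
Sum~\eqref{witness} over a decomposition of $\tau^{\otimes n}$ into vectors of Schmidt rank at most $k=N(\tau^{\otimes n})$. Taking logarithms, dividing by $sn$, and letting $n\to\infty$ gives
\begin{equation}
C_0(\tau)\geq\frac1s\log\frac{\sqrt q\,\big|\tr[JuJ^\dag\tau]\big|}{\tr[Q\tau]}-\gamma\;.
\end{equation}
At $\tau=\sigma_{s,c}$ we have $\tr[JuJ^\dag\tau]=\eps$ and $\tr[Q\tau]=1$, so the right-hand side equals $c-\gamma>c-\delta$. It is continuous at this point, and the lemma follows.
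\end{proof}

\section{Proof of Theorem~\ref{main}}

A diagonally dominant matrix is a sum of positive matrices supported on at most two coordinates each~\cite{Boman}; this is the decomposition used in~\cite{YC}. We need an operator-valued version of it.

\begin{lemma}\label{absorb}
Let $Y$ be a Hermitian matrix with $\sum_{y'}|Y_{yy'}|\leq\theta$ for every $y$. Let $v,w$ be unitary matrices such that $vw^\dag$ is Hermitian. Then $\theta I+Y\otimes vw^\dag$ is a non-negative combination of operators $|\phi\ra\la\phi|$, where each $\phi$ has the form
\begin{equation}\label{forms}
|y\ra\otimes|x\ra\qquad\text{or}\qquad e^{i\varphi}|y\ra\otimes v|x\ra+|y'\ra\otimes w|x\ra
\end{equation}
with standard basis vectors $|x\ra,|y\ra,|y'\ra$.
\end{lemma}

\begin{proof}
Let $\theta_y\eqdef\sum_{y'}|Y_{yy'}|$ and $Z_{yy'}\eqdef e^{i\arg Y_{yy'}}|y\ra\otimes v+|y'\ra\otimes w$. Expanding, and using that $Y$ and $vw^\dag$ are Hermitian, we get
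\begin{equation}
\theta I+Y\otimes vw^\dag=\frac12\sum_{y,y'}|Y_{yy'}|\,Z_{yy'}Z_{yy'}^\dag+\sum_y(\theta-\theta_y)|y\ra\la y|\otimes I\;.
\end{equation}
It remains to write $Z_{yy'}Z_{yy'}^\dag=\sum_xZ_{yy'}|x\ra\la x|Z_{yy'}^\dag$.
\end{proof}

The next lemma is the many-copy version of~\eqref{three}.

\begin{lemma}\label{upper}
Let $\rho$ be a state on $A'B'$ with smallest eigenvalue $\lambda>0$. Let $0<\delta\leq1$, $n\geq1$, and $m\geq0$. If the parameter $\eps$ of $\sigma_{s,c}$ satisfies
\begin{equation}\label{small}
\eps^\delta\leq\tfrac16\lambda^{2m/n}\;,
\end{equation}
then
\begin{equation}\label{finite}
N\big(\sigma_{s,c}^{\otimes n}\otimes\rho^{\otimes m}\big)\leq\max\Big\{2^{(c+\delta)n+2}\;,\;|A'|\,2^{\delta n}N(\rho^{\otimes m})\Big\}\;.
\end{equation}
\end{lemma}

\begin{proof}
We identify vectors and operators on $(\mbb{C}^q)^{\otimes n}$ with their images under $J^{\otimes n}$, and use a product basis for $A'B'$. With this convention, standard basis vectors are product vectors, identity operators are separable, and any vector on a single site $\mbb{C}^q$ has Schmidt rank at most two. For $S\subseteq[n]$, let $X^S$ act as $X$ on each site in $S$ and as the identity on the others.

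Put $p_S\eqdef\eps^{|S|}(1-\eps)^{n-|S|}$. Since $I+\eps u=(1-\eps)I+\eps(I+u)$ and $(I+u)^S=\sum_{T\subseteq S}u^T$,
\begin{equation}\label{expand}
(I+\eps u)^{\otimes n}=(1-\eps)^nI+\sum_{0<|S|\leq\delta n}p_S(I+u)^S+\sum_{|S|>\delta n}\;\sum_{T\subseteq S}p_S\,u^T\;.
\end{equation}

\textbf{The last sum.} Let $h\eqdef\lceil(c+\delta)n\rceil$. Partition each $T\subseteq[n]$ as $T_0\cup T_1\cup T_2$, with $|T_1|,|T_2|\leq h$ and $|T_0|=\max\{0,|T|-2h\}$. Each row of $\rho$ has Euclidean norm at most one, so its absolute sum is at most $|A'B'|^{1/2}\leq\lambda^{-1}$. Each row of $u$ has absolute sum $\sqrt q$. The absolute row sums of $Y\eqdef u^{\otimes|T_0|}\otimes\rho^{\otimes m}$ are therefore at most
\begin{equation}
\theta_T\eqdef q^{|T_0|/2}\lambda^{-m}\;.
\end{equation}
Apply Lemma~\ref{absorb} to $Y$, with $v=u^{T_1}$ and $w=u^{T_2}$ acting on the sites outside $T_0$. The vectors $v|x\ra$ and $w|x\ra$ have Schmidt rank at most $2^h$. Hence
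\begin{equation}\label{XT}
X_T\eqdef\theta_TI+u^T\otimes\rho^{\otimes m}\geq0\qquad\text{and}\qquad N(X_T)\leq2^{h+1}\leq2^{(c+\delta)n+2}\;.
\end{equation}

\textbf{The weight of the added identities.} Let $T\subseteq S$ with $|S|>\delta n$. We claim that $\eps^{|S|}q^{|T_0|/2}\leq\eps^{\delta n}$. This is clear if $T_0$ is empty. Otherwise $|T_0|\leq|S|-2h$, and since $\eps=q^{c-1/2}\geq q^{-1}$,
\begin{equation}
\eps^{|S|}q^{|T_0|/2}\leq q^{c|S|-h}\leq q^{-\delta n}\leq\eps^{\delta n}\;.
\end{equation}
There are at most $3^n$ pairs $T\subseteq S$. Using~\eqref{small}, which also implies $\eps\leq\frac12$, we obtain
\begin{equation}\label{weight}
\Theta\eqdef\sum_{|S|>\delta n}\;\sum_{T\subseteq S}p_S\theta_T\leq3^n\eps^{\delta n}\lambda^{-m}\leq2^{-n}\lambda^m\leq(1-\eps)^n\lambda^m\;.
\end{equation}

\textbf{The decomposition.} From~\eqref{expand},
\begin{equation}\label{decomp}
\begin{aligned}
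(I+\eps u)^{\otimes n}\otimes\rho^{\otimes m}={}&\sum_{|S|>\delta n}\;\sum_{T\subseteq S}p_SX_T+\sum_{0<|S|\leq\delta n}p_S(I+u)^S\otimes\rho^{\otimes m}\\
&+\big((1-\eps)^n\lambda^m-\Theta\big)I+(1-\eps)^n\,I\otimes\big(\rho^{\otimes m}-\lambda^mI\big)\;.
\end{aligned}
\end{equation}
The first sum is controlled by~\eqref{XT}. The terms of the second sum are positive and have Schmidt number at most $2^{\delta n}N(\rho^{\otimes m})$. The third term is positive by~\eqref{weight}, and it is separable. For the fourth term we use
\begin{equation}
\rho^{\otimes m}-\lambda^mI=\sum_{j=1}^m(\lambda I)^{\otimes(j-1)}\otimes(\rho-\lambda I)\otimes\rho^{\otimes(m-j)}\;,
\end{equation}
in which every summand is positive and has Schmidt number at most $|A'|N(\rho^{\otimes m})$. The bound~\eqref{finite} now follows from~\eqref{rules}.
\end{proof}

\begin{theorem*}[Theorem~\ref{main} of the main text]
Let $\rho$ have full rank, $0<c<\frac12$, and $\delta>0$. For some $q$, there is a non-empty open set of full-rank states $\tau$ on $\mbb{C}^2\otimes\mbb{C}^q$ that satisfy~\eqref{maineq} for all $a,b\in\mbb{N}$.
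\end{theorem*}

\begin{proof}
We may assume $\delta\leq1$. The case $a=0$ is weak additivity, so let $a\geq1$. If $C_0(\rho)>0$, choose an integer $r$ with $rC_0(\rho)\geq c$; otherwise put $r=0$. Since $\eps\to0$ as $s\to\infty$, we can fix $s$ such that $\eps^\delta\leq\lambda^{2r}/6$, where $\lambda$ is the smallest eigenvalue of $\rho$. Write $\sigma=\sigma_{s,c}$.

For $b\leq ra$, Lemma~\ref{upper} applies with $n=ja$ and $m=jb$ for every $j\geq1$. Letting $j\to\infty$ gives
\begin{equation}\label{ub}
C_0\big(\sigma^{\otimes a}\otimes\rho^{\otimes b}\big)\leq\max\{ac,\;bC_0(\rho)\}+\delta a\;.
\end{equation}
For $b\geq ra$, increasing $b$ by one raises the right-hand side by exactly $C_0(\rho)$, by the choice of $r$. It raises the left-hand side by at most $C_0(\rho)$, by sub-additivity. Thus~\eqref{ub} holds for all $b$.

The separable states have non-empty interior in the set of states~\cite{ZHSL}, and interior points have full rank. For fixed $t\in(0,1)$, the states $\tau=(1-t)\sigma+t\omega$, with $\omega$ in this interior, form a non-empty open set of full-rank states. Each of them can be obtained from $\sigma$ by LOCC, so~\eqref{ub} holds with $\tau$ in place of $\sigma$. If $t$ is small enough, Lemma~\ref{lower} gives $C_0(\tau)\geq c-\delta$ for all of them, and therefore
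\begin{equation}
C_0\big(\tau^{\otimes a}\otimes\rho^{\otimes b}\big)\geq\max\{aC_0(\tau),\;bC_0(\rho)\}\geq\max\{ac,\;bC_0(\rho)\}-\delta a\;.
\end{equation}
This completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{universal}}

\begin{proof}[Proof of Corollary~\ref{many}]
For $j=1,\dots,M$, let $\tau_j$ be given by Theorem~\ref{main} with $\delta=\eta/M$ and $\rho=\tau_1\otimes\cdots\otimes\tau_{j-1}$; for $j=1$, $\rho$ is the state of the trivial system. The case $(a,b)=(1,0)$ of~\eqref{maineq} gives $C_0(\tau_j)\geq c-\eta$. The case $(a,b)=(1,1)$ gives, by induction, $C_0(\tau_1\otimes\cdots\otimes\tau_j)\leq c+j\eta/M$.
\end{proof}

We use the following form of the Hahn--Banach theorem here and in the last section.

\begin{theorem*}[Sandwich theorem~\cite{Fuchs}]
Let $F$ and $G$ be functions from a preordered abelian monoid to $\mbb{R}\cup\{-\infty\}$. Suppose that $F$ is monotone and sub-additive, $G$ is super-additive, and $G\leq F$. Then there is a monotone additive function $E$ with $G\leq E\leq F$.
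\end{theorem*}

In particular, suppose that $F$ is additive on a submonoid. Taking $G=F$ on the submonoid and $G=-\infty$ elsewhere gives a monotone additive $E\leq F$ that equals $F$ on the submonoid.

\begin{proof}[Proof of Theorem~\ref{universal}]
Let $\mathcal{W}$ be the set of all $\mathbf{w}\in\mbb{R}_+^m$ with $\mathbf{w}\cdot\n\leq f(\n)$ for all $\n\in\mbb{N}^m$. This set is bounded. Since $f$ is additive on the multiples of any fixed $\n$, the sandwich theorem gives $f(\n)=\max_{\mathbf{w}\in\mathcal{W}}\mathbf{w}\cdot\n$.

Fix $0<c<\min\{\frac12,\frac\delta2\}$. As $\mathbf{w}$ ranges over $\mathcal{W}$, the vector $(\lceil w_i/c\rceil)_{i\in[m]}$ takes finitely many values $\mathbf{k}^{(1)},\dots,\mathbf{k}^{(M)}\in\mbb{N}^m$. With $g(\n)\eqdef\max_j\mathbf{k}^{(j)}\cdot\n$, we have
\begin{equation}\label{round}
f(\n)\leq c\,g(\n)\leq f(\n)+c\sum_in_i\;.
\end{equation}
Choose $\eta>0$ with $\eta\max_{i,j}k_i^{(j)}\leq\delta/2$, take $\tau_1,\dots,\tau_M$ from Corollary~\ref{many}, and define the full-rank states
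\begin{equation}
\rho_i\eqdef\bigotimes_{j=1}^M\tau_j^{\otimes k_i^{(j)}}\;.
\end{equation}
The state $\bigotimes_i\rho_i^{\otimes n_i}$ consists of $\mathbf{k}^{(j)}\cdot\n$ copies of each $\tau_j$. It contains $g(\n)$ copies of some $\tau_j$, and it is obtained from $(\tau_1\otimes\cdots\otimes\tau_M)^{\otimes g(\n)}$ by discarding systems. Hence
\begin{equation}
(c-\eta)g(\n)\leq C_0\Big(\bigotimes_i\rho_i^{\otimes n_i}\Big)\leq(c+\eta)g(\n)\;.
\end{equation}
Since $\eta g(\n)\leq\frac\delta2\sum_in_i$, the theorem follows from~\eqref{round}.
\end{proof}

\section{Proof of Theorem~\ref{renyi}}

We first express $C_\alpha$ through a convex roof. For $\alpha\in(0,1)$ let $\kappa\eqdef(1-\alpha)/\alpha$. For a bipartite vector $\phi$, let $\|\phi\|_p$ be the $\ell_p$ (quasi-)norm of its Schmidt coefficients, so that $\|\phi\|_{2\alpha}^2=2^{\kappa E_\alpha(\phi)}$ for unit vectors. For $X\geq0$ define
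\begin{equation}
G_\alpha(X)\eqdef\inf\Big\{\sum_i\|\phi_i\|_{2\alpha}^2\;:\;X=\sum_i|\phi_i\ra\la\phi_i|\Big\}\;.
\end{equation}
This function is homogeneous, sub-additive under sums, and sub-multiplicative under tensor products. It also satisfies $G_\alpha(X)\leq N(X)^\kappa\tr[X]$.

\begin{lemma}\label{roof}
For $\alpha\in(0,1)$ and every bipartite state $\rho$,
\begin{equation}
C_\alpha(\rho)=\lim_{n\to\infty}\frac1{\kappa n}\log G_\alpha(\rho^{\otimes n})\leq\frac1\kappa\log G_\alpha(\rho)\;.
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $\phi$, let $\boldsymbol\lambda(\phi)$ be the spectrum of its reduced state in decreasing order. By~\cite{JP}, LOCC converts a pure state $\psi$ into an ensemble $\{p_i,\phi_i\}$ if and only if $\boldsymbol\lambda(\psi)$ is majorized by $\bar{\boldsymbol\lambda}\eqdef\sum_ip_i\boldsymbol\lambda(\phi_i)$. A protocol that turns $\psi$ into $\rho$ can be refined so that it outputs a pure-state ensemble for $\rho$. Hence $2^{\kappa\overline{E}_\alpha(\rho)}=\inf\|\bar{\boldsymbol\lambda}\|_\alpha$, where the infimum is over the pure-state ensembles of $\rho$.

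Let $g\eqdef\sum_ip_i\|\boldsymbol\lambda(\phi_i)\|_\alpha$. Concavity of $\|\cdot\|_\alpha$ gives $\|\bar{\boldsymbol\lambda}\|_\alpha\geq g$. A decreasing vector satisfies $\lambda_j\leq j^{-1/\alpha}\|\boldsymbol\lambda\|_\alpha$, so $\bar\lambda_j\leq j^{-1/\alpha}g$. Therefore
\begin{equation}
G_\alpha(\rho)\leq2^{\kappa\overline{E}_\alpha(\rho)}\leq(1+\ln|A|)^{1/\alpha}G_\alpha(\rho)\;.
\end{equation}
For $\rho^{\otimes n}$ the prefactor is polynomial in $n$, which proves the equality. The inequality follows from sub-multiplicativity.
\end{proof}

\begin{remark}
For the Shannon entropy $H$, a decreasing probability vector of length $|A|$ satisfies $\sum_j\lambda_j\log j\leq H(\boldsymbol\lambda)\leq\sum_j\lambda_j\log j+\log(1+\ln|A|)$. The same argument then shows that $\overline{E}_1$ differs from the entanglement of formation by at most $\log(1+\ln|A|)$. Thus $C_1$ is the vanishing-error entanglement cost~\cite{HHT}.
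\end{remark}

For the rest of this section we identify a matrix $(X_{xy})$ with the maximally correlated operator $\sum_{x,y}X_{xy}|xx\ra\la yy|$. The Schmidt rank of a vector is then its number of non-zero coordinates, and $\|\cdot\|_p$ is the ordinary $\ell_p$ norm. We use two known facts.
\begin{enumerate}
\item For $2<p<\infty$ there is a constant $B_p$ such that, for every $d$, some subspace of $\mbb{C}^d$ of dimension at least $d^{2/p}$ has $\|\phi\|_p\leq B_p\,d^{1/p-1/2}\|\phi\|_2$ for all its vectors $\phi$. This is Bourgain's $\Lambda(p)$ theorem~\cite{Bourgain}, applied to the characters of $\mbb{Z}_d$.
\item For $1\leq p\leq2$, every matrix satisfies $\|X^{\otimes n}\|_{p\to2}=\|X\|_{p\to2}^n$~\cite{Beckner}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{renyi}]
We may assume $\delta\leq1$. Put $t\eqdef\frac\delta2\min\{\kappa,1\}$, with $\kappa=\infty$ if $\alpha=0$. Let $\alpha'\eqdef1/(1+t)$, so that $\max\{\alpha,\frac12\}\leq\alpha'<1$.

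\textbf{The state $\nu$.} Let $\Pi$ be the projector onto the subspace in the first fact for $p=2/(1-t)$, and write $B=B_p$. Then $\tr[\Pi]\geq d^{1-t}$. The exponent conjugate to $p$ is $2\alpha'$, so duality gives $\|\Pi\|_{2\alpha'\to2}\leq Bd^{-t/2}$. Define
\begin{equation}
\nu\eqdef\frac12\Big(\frac{\Pi}{\tr[\Pi]}+\frac Id\Big)\;,\qquad\text{so that}\qquad\frac1{2d}I\leq\nu\leq d^{t-1}I\;.
\end{equation}
By the second fact, $\la\phi|\Pi^{\otimes n}|\phi\ra\leq(B^2d^{-t})^n\|\phi\|_{2\alpha'}^2$ for every $\phi$. Since $\tr[\Pi\nu]\geq\frac12$, summing over a decomposition of $\nu^{\otimes n}$ gives $2^{-n}\leq(B^2d^{-t})^nG_{\alpha'}(\nu^{\otimes n})$. As $(1-\alpha')/\alpha'=t$, Lemma~\ref{roof} yields
\begin{equation}
C_\alpha(\nu)\geq C_{\alpha'}(\nu)\geq\log d-\frac1t\log(2B^2)\;.
\end{equation}
This proves~\eqref{r1} for large $d$.

\textbf{The state $\mu$.} Let $k\geq2$ be a power of two, let $u_0$ be the $k\times k$ tensor power of the Hadamard gate, and put $u\eqdef u_0\otimes u_0$. Let
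\begin{equation}
\mu\eqdef\frac1{k^2}(I+\eps u)\;,
\end{equation}
where $\eps\in(0,1)$ and $k$ are chosen below. We have $\|u^{\otimes n}\|_{1\to\infty}=k^{-n}$ and $\|u^{\otimes n}\|_{2\to2}=1$. For $\alpha\in[\frac12,1)$, the Riesz--Thorin theorem and H\"older's inequality therefore give $|\la\phi|u^{\otimes n}|\phi\ra|\leq k^{-\kappa n}\|\phi\|_{2\alpha}^2$. Since $\tr[u\mu]=\eps$, Lemma~\ref{roof} gives
\begin{equation}\label{mulower}
C_\alpha(\mu)\geq\frac1\kappa\log(\eps k^\kappa)\qquad\text{for }\tfrac12\leq\alpha<1\;.
\end{equation}
On the other hand, the columns of $v=u_0\otimes I$ and $w=I\otimes u_0$ have $k$ non-zero entries each. Lemma~\ref{absorb} thus shows that, for Hermitian $Y$ with absolute row sums at most $\theta$,
\begin{equation}\label{twok}
\theta I+u\otimes Y\geq0\qquad\text{and}\qquad N(\theta I+u\otimes Y)\leq2k\;.
\end{equation}

\textbf{The case $\alpha\leq\frac12$.} The absolute row sums of $\nu$ are at most $\theta\eqdef d^{t-1/2}$. Choose $\eps=1/(2d\theta)$ and $k\geq d$. Then
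\begin{equation}
(I+\eps u)\otimes\nu=\eps\,(\theta I+u\otimes\nu)+I\otimes\Big(\nu-\frac1{2d}I\Big)\;,
\end{equation}
so~\eqref{twok} gives $N(\mu\otimes\nu)\leq\max\{2k,d\}=2k$. By~\eqref{mulower} at order $\frac12$, we have $C_\alpha(\mu)\geq C_{1/2}(\mu)\geq\log(\eps k)$. Hence
\begin{equation}
C_\alpha(\mu\otimes\nu)\leq\log(2k)\leq C_\alpha(\mu)+\log\frac2\eps=C_\alpha(\mu)+\Big(\frac12+t\Big)\log d+2\;.
\end{equation}

\textbf{The case $\frac12<\alpha<1$.} Here $\kappa<1$. Let $\xi>0$ be given by $\xi^2=d^{\kappa/2+t-1}$, and put
\begin{equation}
\nu_\pm\eqdef\tfrac14\big(\xi I\pm\xi^{-1}\nu\big)^2\;,\qquad\text{so that}\qquad\nu=\nu_+-\nu_-\;.
\end{equation}
Each column of $\nu$ has $\ell_2$ norm at most $d^{t-1}$, and hence $\ell_{2\alpha}$ norm at most $d^{\kappa/2}d^{t-1}=\xi^2$. The $d$ columns of $\frac12(\xi I\pm\xi^{-1}\nu)$ therefore have $\ell_{2\alpha}$ norm at most $\xi$. They form a decomposition of $\nu_\pm$, so $G_\alpha(\nu_\pm)\leq d\xi^2=d^{\kappa/2+t}$.

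Since $\nu$ is positive definite, we can choose $\eps\in(0,1)$ with $\eps(\nu_++\nu_-)\leq\nu$. We then choose $k$ with $\eps k^\kappa\geq d^\kappa$. As in~\eqref{three},
\begin{equation}
(I+\eps u)\otimes\nu=\eps(I+u)\otimes\nu_++\eps(I-u)\otimes\nu_-+I\otimes(\nu-\eps\nu_+-\eps\nu_-)\;.
\end{equation}
Taking $Y=\pm1$ in~\eqref{twok} gives $N(I\pm u)\leq2k$. Therefore
\begin{equation}
G_\alpha(\mu\otimes\nu)\leq2\eps(2k)^\kappa d^{\kappa/2+t}+d^\kappa\leq5\,\eps k^\kappa d^{\kappa/2+t}\;.
\end{equation}
By Lemma~\ref{roof} and~\eqref{mulower},
\begin{equation}
C_\alpha(\mu\otimes\nu)\leq C_\alpha(\mu)+\Big(\frac12+\frac t\kappa\Big)\log d+\frac1\kappa\log5\;.
\end{equation}

In both cases the coefficient of $\log d$ is $\frac12+\frac\delta2$, and the remaining constant does not depend on $d$. This proves~\eqref{r2} for large $d$.
\end{proof}

\section{Additive extensions and proof of Corollary~\ref{nolargest}}

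\begin{lemma}\label{envelope}
Let $\alpha\in[0,1)$ and let $\rho$ be a bipartite state.
\begin{enumerate}
\item For every pure state $\psi$, $C_\alpha(\rho\otimes\psi)=C_\alpha(\rho)+E_\alpha(\psi)$.
\item $C_\alpha(\rho)$ is the maximum of $E(\rho)$ over all additive entanglement measures $E$ that reduce to $E_\alpha$ on pure states.
\item $C_0(\rho)$ is the maximum of $E(\rho)$ over all normalized additive entanglement measures $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every vector in the support of $\rho\otimes\psi$ has the form $\phi\otimes\psi$. Hence $N(\rho\otimes\psi)=N(\rho)N(\psi)$, and $G_\alpha(\rho\otimes\psi)=G_\alpha(\rho)G_\alpha(\psi)$ for $\alpha>0$. Applying this to tensor powers and using Lemma~\ref{roof} proves the first part.

Every additive extension of $E_\alpha$ is at most $C_\alpha$, by~\cite[Theorem 2]{GT}. For the converse, consider bipartite states up to local isometries. They form an abelian monoid under the tensor product, preordered by LOCC convertibility, on which $C_\alpha$ is monotone and sub-additive. By the first part and weak additivity, $C_\alpha$ is additive on the submonoid generated by $\rho$ and the pure states. The sandwich theorem gives a monotone additive $E$ that agrees with $C_\alpha$ there. It is non-negative, since every state can be converted to a pure product state. This proves the second part.

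Finally, $\lceil\log N(\rho^{\otimes n})\rceil$ ebits can be converted into $\rho^{\otimes n}$ by LOCC. A normalized additive $E$ therefore satisfies $nE(\rho)\leq\lceil\log N(\rho^{\otimes n})\rceil$ for all $n$, so $E\leq C_0$. The maximizer in the second part with $\alpha=0$ is normalized, which proves the third part.
\end{proof}

A largest additive extension of $E_\alpha$ would thus coincide with $C_\alpha$, and Theorem~\ref{renyi} rules this out for all $\alpha\in[0,1)$.

\begin{proof}[Proof of Corollary~\ref{nolargest}]
Choose an integer $M\geq\ell/\eta$. Corollary~\ref{many} with $c=\frac13$ gives full-rank qubit--qudit states with $C_0(\tau_j)\geq\frac14$ for all $j$ and $C_0(\tau_1\otimes\cdots\otimes\tau_M)\leq1$. Each $E^{(i)}$ is additive and at most $C_0$, so
\begin{equation}
\sum_{j=1}^M\sum_{i=1}^\ell E^{(i)}(\tau_j)=\sum_{i=1}^\ell E^{(i)}(\tau_1\otimes\cdots\otimes\tau_M)\leq\ell\;.
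\end{equation}
Hence some $\tau=\tau_j$ satisfies $\sum_iE^{(i)}(\tau)\leq\ell/M\leq\eta$. By Lemma~\ref{envelope}, some normalized additive entanglement measure $E$ has $E(\tau)=C_0(\tau)\geq\frac14$.
\end{proof}

\end{document}
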